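# A Short Proof of the Formulae for Modifying the LDV Factors of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill, Murray and Saunders gave explicit formulae for the LDV factors obtained when a column is added to a nonsingular matrix, or when a column is deleted so as to leave a nonsingular matrix. Both sets of formulae are proved here from one observation: a certain Gram matrix is triangular, and therefore diagonal. The proof uses no plane rotations and no induction. The formulae for replacing a null column, and for a rank-one change of Cholesky factors that preserves positive definiteness, follow as consequences.

**1. Introduction.** A real $m\times(m+1)$ matrix $B$ of rank $m$ can be written as $B=[L\ \ 0]DV$, with $L$ unit lower triangular, $D$ diagonal and positive definite, and $D^{1/2}V$ orthogonal. This is called a *proper LDV factorization*. Gill, Murray and Saunders (1975), referred to below as GMS, showed that adding or deleting a column multiplies $L$ and $V$ by matrices $M$ and $\hat V$ that are determined by two vectors $p$ and $\beta$. Their Theorems 1 and 2 give $M$, $\hat V$ and the new diagonal factor explicitly, provided that the square matrix before the addition, or after the deletion, is nonsingular.

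The proof in GMS has three stages for each theorem. A sequence of plane rotations is multiplied out, the product is used to factorize an elementary matrix, and the square roots are removed by scaling. Shorter routes to parts of the result are known. The rotations of Gentleman (1973) avoid the square roots, but must still be multiplied out to give $\hat V$. The triangular factors of a diagonal matrix plus a matrix of rank one can be found column by column, by elimination or by equating coefficients, after which $\hat V$ has to be recovered. See Bennett (1965), Gill, Golub, Murray and Saunders (1974), Fletcher and Powell (1974) and, for the inverses of the factors, Tanabe and Sagae (1992). Finally, apart from scaling and ordering, $\hat V$ is a generalized Helmert matrix (Lancaster (1965)), whose orthogonality can be checked by taking the rows in pairs. This last argument is the closest to ours.

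Our proof rests on the fact that subtracting $\beta p^T$ from the *upper*-triangular matrix $M^T$ leaves a *lower*-triangular matrix $N$. In each theorem $\hat V$ has a last row $z^T$ that is orthogonal, with weights $D^{-1}$, to the block $X$ of remaining rows. Hence

$$XD^{-1}X^T=XD^{-1}(X-\beta z^T)^T .$$

One of $X$ and $X-\beta z^T$ begins with $M^T$ and the other with $N$, so the right-hand side is triangular. The left-hand side is symmetric. Both are therefore diagonal.

The same argument serves for addition and deletion, and no off-diagonal element of the Gram matrix is ever calculated. The only sums to be evaluated are those that define the recurrences. That a symmetric triangular matrix is diagonal is, of course, a familiar step in proving the uniqueness of triangular factors. The formulae themselves are due to the authors cited; what is offered as new is their proof by this device.

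Sections 2 and 3, with the lemma in the Appendix, contain the whole proof of the two theorems. Sections 4 and 5 deduce the other updating formulae of GMS. Arithmetic is exact throughout.

1.1. *Notation.* The $j$th column of an identity matrix is $e_j$. For $m$-vectors $p$ and $\beta$ we define $M=M(p,\beta)$ and $N=M^T-\beta p^T$, with elements

$$M_{ij}=\begin{cases}0,& i<j,\\ 1,& i=j,\\ p_i\beta_j,& i>j,\end{cases}\qquad\qquad N_{ij}=\begin{cases}0,& i<j,\\ 1-\beta_jp_j,& i=j,\\ -\beta_ip_j,& i>j.\end{cases}$$

The leading $m\times m$ blocks of diagonal matrices $D$ and $\bar D$ are written $D_1$ and $\bar D_1$.

**2. Proper LDV Factors.** Orthogonality of $D^{1/2}V$ is equivalent to each of the equations $VV^T=D^{-1}$ and $V^TDV=I$. When they hold, $V^T$ is the inverse of $DV$, so that

$$B=[L\ \ 0]DV\quad\text{if and only if}\quad BV^T=[L\ \ 0].\tag{1}$$

Suppose also that $\bar D$ is diagonal and positive definite, and that

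$$\hat VD^{-1}\hat V^T=\bar D^{-1}.\tag{2}$$

If $\bar V=\hat VV\Pi$ for a permutation matrix $\Pi$, then $\bar V\bar V^T=\bar D^{-1}$, and so $\bar D^{1/2}\bar V$ is orthogonal. To prove that $\bar L$, $\bar D$ and $\bar V$ are proper factors of a given matrix, it is thus enough to verify (2) and to show that the matrix times $\bar V^T$ is $[\bar L\ \ 0]$.

If the last column of the factorized matrix is null and $d_{m+1}=1$, then the first $m$ elements of $Ve_{m+1}$ vanish, and $V^TDV=I$ gives $Ve_{m+1}=\pm e_{m+1}$. The sign of the last row of $V$ is at our disposal. We follow the convention for null columns in Section 2 of GMS and take $Ve_{m+1}=e_{m+1}$.

**3. Addition and Deletion of a Column.**

THEOREM 1 (ADDITION). *Let $B$ be nonsingular of order $m$, and let $[B\ \ 0]=[L\ \ 0]DV$ be a proper factorization with $D=\operatorname{diag}(d_1,\dots,d_m,1)$ and $Ve_{m+1}=e_{m+1}$. Given a column $a$, solve $Lp=a$, put $t_0=1$, and for $j=1,\dots,m$ put*

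$$t_j=t_{j-1}+p_j^2/d_j,\qquad \bar d_j=d_jt_j/t_{j-1},\qquad \beta_j=p_j/(d_jt_j).\tag{3}$$

*Then $[B\ \ a]=[\bar L\ \ 0]\bar D\bar V$ is a proper factorization, where*

$$\bar L=LM,\qquad \bar D=\operatorname{diag}(\bar d_1,\dots,\bar d_m,1/t_m),\qquad \bar V=\hat VV,\qquad \hat V=\begin{bmatrix}N&\beta\\-p^T&1\end{bmatrix}.$$

*Proof.* Write $X=[N\ \ \beta]$ and $z^T=[-p^T\ \ 1]$. Then $X-\beta z^T=[M^T\ \ 0]$, and the $j$th element of $XD^{-1}z$ is

$$-\frac{p_j}{d_j}+\beta_j\Big(1+\sum_{i\le j}\frac{p_i^2}{d_i}\Big)=-\frac{p_j}{d_j}+\beta_jt_j=0 .$$

Since $1-\beta_jp_j=t_{j-1}/t_j=d_j/\bar d_j$ and $z^TD^{-1}z=t_m$, Lemma A1 gives (2).

By (1), $[B\ \ a]V^T=[L\ \ 0]+a(Ve_{m+1})^T=L[I\ \ p]$. Therefore

$$[B\ \ a]\bar V^T=L[I\ \ p]\hat V^T=L[\,N^T+p\beta^T\ \ \ 0\,]=[LM\ \ 0].\qquad\square$$

THEOREM 2 (DELETION). *Let the $m\times(m+1)$ matrix $B$ have the proper factorization $B=[L\ \ 0]DV$, with $D=\operatorname{diag}(d_1,\dots,d_m,\alpha_1^2)$. Let $\Pi$ be a permutation matrix with $\Pi e_{m+1}=e_r$, so that $B\Pi=[\bar B\ \ a_r]$, where $a_r$ is the $r$th column of $B$. Define*

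$$z=\begin{bmatrix}p\\ \alpha_2\end{bmatrix}=DVe_r .$$

*Then $\bar B$ is nonsingular if and only if $\alpha_2\ne0$. In that case put $t_{m+1}=\alpha_2^2/\alpha_1^2$, and for $j=m,\dots,1$ put*

$$t_j=t_{j+1}+p_j^2/d_j,\qquad \bar d_j=d_jt_{j+1}/t_j,\qquad \beta_j=-p_j/(d_jt_{j+1}).\tag{4}$$

*Then $[\bar B\ \ 0]=[\bar L\ \ 0]\bar D\bar V$ is a proper factorization with $\bar Ve_{m+1}=e_{m+1}$, where*

$$\bar L=LM,\qquad \bar D=\operatorname{diag}(\bar d_1,\dots,\bar d_m,1),\qquad \bar V=\hat VV\Pi,\qquad \hat V=\begin{bmatrix}M^T&\alpha_2\beta\\p^T&\alpha_2\end{bmatrix}.$$

*Proof.* By (1), the null space of $B$ is spanned by $V^Te_{m+1}$. The matrix $\bar B$ is singular exactly when the $r$th element of this vector, which is $\alpha_2/\alpha_1^2$, is zero.

Assume $\alpha_2\neq0$ and write $X=[M^T\ \ \alpha_2\beta]$. Then $X-\beta z^T=[N\ \ 0]$, and the $j$th element of $XD^{-1}z$ is

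$$\frac{p_j}{d_j}+\beta_j\Big(\frac{\alpha_2^2}{\alpha_1^2}+\sum_{i>j}\frac{p_i^2}{d_i}\Big)=\frac{p_j}{d_j}+\beta_jt_{j+1}=0 .$$

Since $1-\beta_jp_j=t_j/t_{j+1}=d_j/\bar d_j$ and $z^TD^{-1}z=e_r^TV^TDVe_r=1$, Lemma A1 gives (2).

The last two facts about $z$ also give $\bar Ve_{m+1}=\hat VVe_r=\hat VD^{-1}z=e_{m+1}$. Moreover $a_r=[L\ \ 0]z=Lp$. Therefore, by (1),

$$[\bar B\ \ 0]\bar V^T=(B\Pi-a_re_{m+1}^T)\bar V^T=[L\ \ 0]\hat V^T-Lpe_{m+1}^T=[LM\ \ 0].\qquad\square$$

3.1. *The Hypotheses.* Two conditions that GMS use without listing them in their Theorems 1 and 2 have been made explicit. Neither can be dropped. The first is the sign convention $Ve_{m+1}=e_{m+1}$; with the opposite sign the formulae of Theorem 1 factorize $[B\ \ {-a}]$. The second is $\alpha_2\ne0$, which GMS assume in their Theorem A4 and without which (4) is undefined. It fails, for example, when the first column is deleted from $B=[1\ \ 0]$.

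In the sections that follow we use the fact that the proofs of (2) did not depend on $B$. For addition they apply to any $p$ and any positive $d_j$. For deletion they require in addition only that $\alpha_2\ne0$ and $z^TD^{-1}z=1$.

**4. Replacement of a Null Column.** GMS compute the factors of a square matrix by inserting its columns one at a time into the zero matrix. This requires their Theorem A2, in which $D$ is singular. Let $D^+$ denote $D$ with each zero diagonal element replaced by 1, and let $p^{(j)}=(p_1,\dots,p_j,0,\dots,0)^T$.

THEOREM 3 (A SINGULAR DIAGONAL). *Let $D=\operatorname{diag}(d_1,\dots,d_m)$ with all $d_j\ge0$, and suppose that $s$ is the least index for which $d_s=0$ and $p_s\neq0$. Put $t_0=1$ and*

$$\begin{aligned}
&t_j=t_{j-1}+p_j^2/d_j^+,\quad \bar d_j=d_jt_j/t_{j-1},\quad \beta_j=p_j/(d_j^+t_j)&&(j<s),\\
&\bar d_s=p_s^2/t_{s-1},\quad \beta_s=1/p_s,\\
&\bar d_j=d_j,\quad \beta_j=0&&(j>s).
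\end{aligned}$$

*Let $\tilde V$ have rows $v_j^T$, where $v_s=\beta_s(e_s-p^{(s-1)})$ and $v_j=e_j+\beta_j(e_s-p^{(j)})$ for $j\ne s$. Then $D+pe_s^T=M\bar D\tilde V$, and $(\bar D^+)^{1/2}\tilde V(D^+)^{-1/2}$ is orthogonal.*

*Proof.* If $j<s$ and $d_j=0$, then $p_j=0$. Hence $\bar d_j^+=d_j^+t_j/t_{j-1}$ for every $j<s$. The leading $s\times s$ block of $\tilde V$ is the matrix $\hat V$ of Theorem 1, formed from $d_j^+$ and $p_j$ $(j<s)$, with its last row divided by $p_s$. Outside this block $\tilde V$ agrees with $I$. Thus (2) gives $\tilde V(D^+)^{-1}\tilde V^T=(\bar D^+)^{-1}$, which is the orthogonality assertion.

With $J=D(D^+)^{-1}$, the factorization is now equivalent to

$$(J+pe_s^T)\tilde V^T=M\bar D(\bar D^+)^{-1}.$$

We have $Je_s=0$ and $Jp^{(j)}=p^{(j)}$ for $j<s$. Column $j$ on the left is therefore $Je_j+\beta_j(p-p^{(j)})$ for $j\ne s$, and $\beta_s(p-p^{(s-1)})$ for $j=s$. In each case this is $Me_j$ if $\bar d_j>0$ and zero if $\bar d_j=0$, as required. $\square$

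**5. Rank-One Changes of the Cholesky Factors.** Let $L$ be unit lower triangular, let $D_1$ be diagonal and positive definite, and let $Lp=v$. Since $LD_1L^T\pm vv^T=L(D_1\pm pp^T)L^T$, it suffices to factorize $D_1\pm pp^T$. We take $D=\operatorname{diag}(d_1,\dots,d_m,1)$ and use (2) in the equivalent form

$$\hat V^T\bar D\hat V=D.\tag{5}$$

5.1. *Adding $vv^T$.* The matrix $\hat V$ of Theorem 1 is the product

$$\hat V=\begin{bmatrix}M^T&\beta\\0&1\end{bmatrix}\begin{bmatrix}I&0\\-p^T&1\end{bmatrix}.$$

Moving the second factor and its transpose to the right-hand side of (5) gives

$$\begin{bmatrix}M&0\\\beta^T&1\end{bmatrix}\bar D\begin{bmatrix}M^T&\beta\\0&1\end{bmatrix}=\begin{bmatrix}D_1+pp^T&p\\p^T&1\end{bmatrix}.$$

Thus, with the recurrences (3),

$$M\bar D_1M^T=D_1+pp^T,\qquad M\bar D_1\beta=p,\qquad \beta^T\bar D_1\beta=1-1/t_m .$$

These are the identities of Lemma A3 of GMS.

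5.2. *Subtracting $vv^T$.* Suppose that $\alpha^2=1-p^TD_1^{-1}p$ is positive, which is the condition for $D_1-pp^T$ to be positive definite. Take the matrix $\hat V$ of Theorem 2 with $\alpha_1=1$ and $\alpha_2=\alpha$, so that $z^TD^{-1}z=1$. With the recurrences (4), the blocks of (5) read

$$M\bar D_1M^T=D_1-pp^T,\qquad M\bar D_1\beta=-p,\qquad \beta^T\bar D_1\beta=1/\alpha^2-1 .$$

These are the identities of Lemma A4 of GMS. In both cases the new Cholesky factors are $LM$ and $\bar D_1$.

**Appendix.** We state precisely the observation made in Section 1.

LEMMA A1. *Let $D=\operatorname{diag}(d_1,\dots,d_{m+1})$ be positive definite, and let $\hat V=\begin{bmatrix}X\\z^T\end{bmatrix}$ be of order $m+1$. Suppose that*

$$XD^{-1}z=0,\qquad X=[R\ \ x],\qquad X-\beta z^T=[S\ \ 0],$$

*where $x$ is a column and $R$, $S$ are the matrices $M^T$, $N$ in either order. Then*

$$\hat VD^{-1}\hat V^T=\operatorname{diag}\Big(\frac{1-\beta_1p_1}{d_1},\dots,\frac{1-\beta_mp_m}{d_m},\ z^TD^{-1}z\Big).$$

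*Proof.* Because $XD^{-1}z=0$, the off-diagonal blocks vanish and

$$XD^{-1}X^T=XD^{-1}(X-\beta z^T)^T=RD_1^{-1}S^T .$$

This symmetric matrix is the lower-triangular matrix $ND_1^{-1}M$ or its transpose. It is therefore diagonal, with elements $N_{jj}M_{jj}/d_j=(1-\beta_jp_j)/d_j$. $\square$
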